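# Exactly How Peculiar? Super-Expressive Activation Functions and Arithmetic Progressions

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we characterize the continuous super-expressive activation functions, for which networks of a fixed size approximate every continuous function. Wang et al. (2025) gave two sufficient conditions: an analytic non-polynomial piece, and a fixed-size network producing the triangle wave. The second is necessary in approximate form. We replace the first by an exact criterion, namely that the activation escapes two Ramsey-type properties, each of which makes it polynomial along long arithmetic progressions. Once the triangle wave is available, the smooth functions that fixed-size networks approximate are exactly the affine functions, exactly the polynomials, or all of them. For continuous activations equal to the triangle wave on $[0,\infty)$, we deduce two local tests and show that both are sharp. Failing to be locally polynomial on a set of positive measure implies super-expressiveness. Being locally polynomial of bounded degree off a porous set rules it out. Even among these activations, the depth needed for super-expressiveness is unbounded.

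## 1. INTRODUCTION

The choice of activation function determines what a neural network can approximate. For networks that may grow, the dividing line is known: a continuous activation is universal exactly when it is not a polynomial (Leshno et al., 1993). For networks of a fixed size, the dividing line is much less clear. An activation is called *super-expressive* if, in each dimension, one architecture approximates all continuous functions on a cube to any accuracy. A basic example is the elementary universal activation function of Shen et al. (2022),

$$
\mathrm{EUAF}(x)=\begin{cases}\sigma(x)&\text{for }x\ge0,\\[2pt] \dfrac{x}{1+|x|}&\text{for }x<0,\end{cases}
\qquad\text{where }\ \sigma(x):=\operatorname{dist}(x,2\mathbb Z)
$$

is the triangle wave. Wang et al. (2025) extended this example to the class $\mathscr A$ of activations that are real analytic and non-polynomial on some interval, and whose fixed-size networks reproduce $\sigma$ on $[0,\infty)$. Width $\mathcal O(d^2)$ and depth $\mathcal O(1)$ then suffice in dimension $d$.

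Two questions remain. 1) What is the analytic piece needed for? Every super-expressive activation must approximate the triangle wave, but it has no evident reason to be analytic anywhere. 2) How far can $\mathscr A$ be enlarged? Wang et al. state their theorem for the closure of $\mathscr A$ under uniform convergence on compact sets, and this cannot hold as written. Any continuous function, including ReLU, can be moved into $\mathscr A$ by changing it outside a given compact interval. Their argument applies when fixed-size networks with the given activation approximate a member of $\mathscr A$, which leaves open which activations do so.

We answer both questions by finding the exact substitute for analyticity. The known proofs use analyticity to produce rationally independent values of the activation. For a given accuracy, however, only finitely many integer relations have to be avoided. If they cannot be avoided, Gallai's theorem makes a single relation hold on a large grid, and this forces the activation to be polynomial along a long progression. That property passes through every layer and obstructs approximation. Thus the construction fails only when every construction fails. The contributions are as follows:

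- We prove that a continuous activation is super-expressive if and only if its fixed-size networks approximate $\sigma$ and it has neither of two rigidity properties (Theorem 1). When $\sigma$ is available, we also determine which smooth functions can be approximated (Theorem 2).
- For continuous activations equal to $\sigma$ on $[0,\infty)$, we give a sufficient and a necessary local condition and prove both sharp. We also show that the required depth is unbounded (Theorems 6 and 7).
- We characterize all functions, with no regularity assumed, that are super-expressive together with the floor function (Theorem 8).

## 2. RELATED WORK

We recall the known obstructions in Section 2.1 and the known constructions in Section 2.2.

### 2.1 Conventional Activation Functions

Yarotsky (2021) proved that piecewise Pfaffian activations, such as ReLU and the logistic sigmoid, are not super-expressive, because their fixed-size networks have boundedly many oscillations. Kratsios et al. (2026) obtain finite sample complexity for all o-minimal networks. Neither approach applies in the presence of a triangle wave.

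The closest precedent for our lower bound is Yarotsky (2023), who used van der Waerden's theorem to select one branch of each piecewise activation. That result concerns networks with at most one transcendental neuron on each path. Expressions built from polynomials and the floor function are the generalized polynomials, whose arithmetic structure is well studied (Bergelson and Leibman, 2007; Adamczewski and Konieczny, 2023). Lemma 7 below is an elementary fact of that kind.

### 2.2 Super-Expressive Activation Functions

The first super-expressive activation is due to Maiorov and Pinkus (1999). Yarotsky (2021) gave elementary families, including the floor function paired with any function that is analytic and non-polynomial on an interval. Our construction keeps the outline used there, in Shen et al. (2022) and in Wang et al. (2025). It locates the input on a grid, reads a stored value by winding on a torus, and applies Kolmogorov's superposition theorem.

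Recent work treats parameter magnitudes (Fan et al., 2026; Li, Shen, Yang and Zhang, 2026), Sobolev norms (Li, Yang and Zhang, 2026), and the least number of neurons (Cheng et al., 2026). These constructions use specially designed activations. To our knowledge, no necessary and sufficient replacement for the analytic piece has been given.

## 3. Characterizing the Family of Super-Expressive Activation Functions

Let $\mathcal{NN}_\varrho\{N,L\}$ denote the scalar-valued $\varrho$-activated networks with at most $L$ hidden layers of at most $N$ neurons each. The input dimension will be clear from context. A function on a cube is *attainable* if it is a uniform limit of members of $\mathcal{NN}_\varrho\{N,L\}$ for some fixed $N,L$. The triangle-wave condition takes the following form.

> **(T)** There are $N_0,L_0$ such that, on every compact interval, $\sigma$ is a uniform limit of members of $\mathcal{NN}_\varrho\{N_0,L_0\}$.

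By periodicity, (T) holds for every member of $\mathscr A$. It holds with $N_0=L_0=1$ if $\varrho=\sigma$ on $[0,\infty)$.

Write $[K]=\{1,\dots,K\}$ and $\Delta_su(x)=u(x+s)-u(x)$. A *progression* is a finite arithmetic progression with positive step. A function on a progression agrees with a polynomial of degree at most $D$ exactly when its differences of order $D+1$ vanish. The *singular set* $S(g)$ of a function $g$ on an interval is the set of interior points near which $g$ is not a polynomial.

**Definition.** Let $m,D\ge1$. A function $\varrho:\mathbb R\to\mathbb R$ is *$(m,D)$-rigid* if for every $\ell$ there is a $K$ with the following property. For every real polynomial $P$ of degree at most $m$, the set $[K]$ contains an $\ell$-term progression on which $k\mapsto\varrho(P(k))$ agrees with a polynomial of degree at most $D$.

We call $\varrho$ *$m$-rigid* if it is $(m,D)$-rigid for some $D$. We say that $\varrho$ has

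- **type I** if it is $(1,1)$-rigid;
- **type II** if it is not of type I but is $m$-rigid for every $m$;
- **type III** otherwise.

An affine change of variable lets us replace $[K]$ by any $K$-term progression. Note that a function that is not $1$-rigid has type III.

**Theorem 1.** *For $\varrho\in C(\mathbb R)$, the following are equivalent.*

1. *$\varrho$ is super-expressive.*
2. *$\varrho$ satisfies (T) and has type III.*
3. *$\varrho$ satisfies (T), and for some $N,L$, some $f\in C([0,1])$ whose singular set has positive measure is an almost everywhere limit of members of $\mathcal{NN}_\varrho\{N,L\}$.*
4. *There is a constant $C$, depending only on $\varrho$, such that $\mathcal{NN}_\varrho\{Cd^2,C\}$ is uniformly dense in $C([a,b]^d)$ for every $d$.*

By statement 3, under (T) the single target $e^x$ decides super-expressiveness. The next theorem describes what happens otherwise.

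**Theorem 2.** *Let $\varrho\in C(\mathbb R)$ satisfy (T). The attainable functions in $C^\infty([a,b]^d)$ are exactly the affine functions in type I, exactly the polynomials in type II, and all of them in type III.*

Before the proofs, we give some examples. Each equals $\sigma$ on $[0,\infty)$, so we describe only the left branch. Their types are verified in Section 4.1.

- $\varrho_1$ interpolates EUAF linearly at the nonpositive integers. It has type III, although it is piecewise linear.
- $\varrho_2$ interpolates EUAF linearly at $0$ and the floating-point numbers $-j2^e$, where $2^{p-1}\le j<2^p$ and $e\in\mathbb Z$. It has type I for every precision $p\ge1$, although it tends uniformly to EUAF as $p\to\infty$.
- $\varrho_3(x)=x^2$ for $x<0$. It has type II.
- $\varrho_4$ is a reflected Cantor function on $[-1,0]$ and is constant to the left of $-1$. It has type I. With a nowhere differentiable function in place of the Cantor function, it has type III.

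The proof has three steps.

- The first step stores an arbitrary table of values in a network of fixed size.

**Theorem 3.** *Let $\varrho:\mathbb R\to\mathbb R$ have type III, and let $m$ be the least integer for which it is not $m$-rigid. There is an $N$ such that, for all $K$, $y\in\mathbb R^K$ and $\varepsilon>0$, some $\varrho$-activated network $\Psi$ of width at most $N$ with $\lceil\log_2m\rceil+1$ hidden layers satisfies*

$$\operatorname{dist}(\Psi(k)-y_k,\,2\mathbb Z)<\varepsilon\qquad\text{for all }k\in[K].$$

- The second step passes from a grid to the whole interval, without multiplying signals. Call a network *mixed* if each hidden layer uses either $\varrho$ throughout or $\sigma$ throughout.

**Theorem 4.** *Let $\varrho\in C(\mathbb R)$ be nonconstant. Let $f:[0,1]\to[0,1]$ satisfy $|f(x)-f(x')|\le\varepsilon$ whenever $|x-x'|\le1/K$. Suppose that a mixed network $\Phi$ of width $N$ satisfies $|\Phi(k)-f(k/K)|\le\varepsilon$ for $k=0,\dots,K$. Then a mixed network $\phi$ of width $\mathcal O(N)$ satisfies $|\phi-f|\le2\varepsilon$ on $[0,1]$. Its layers are two $\sigma$-layers, then layers of the same kinds as those of $\Phi$, then three $\sigma$-layers.*

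- The third step is the lower bound.

**Theorem 5.** *Let $1=D_0\le D_1\le\dots\le D_L$. Fix finitely many activations, each of which is $(D_{i-1},D_i)$-rigid for all $i\in[L]$. Suppose that $f\in C([0,1])$ is an almost everywhere limit of networks with these activations, width at most $N$ and depth at most $L$, with skip connections allowed. Then $f$ is a polynomial of degree at most $D_L$ near almost every point.*

We use two classical results.

**Gallai's theorem** (see Graham et al., 1990). *For every finite $F\subset\mathbb Z^n$ and every $c$, there is a $G$ such that each $c$-coloring of $[G]^n$ contains a monochromatic set $z+tF$ with $z\in\mathbb Z^n$ and integer $t\ge1$.* The case $n=1$ is van der Waerden's theorem.

**KST** (Kolmogorov, 1957). *Every $f\in C([0,1]^d)$ can be written as $\sum_{i=0}^{2d}g_i\big(\sum_{j=1}^dh_{i,j}(x_j)\big)$ with $h_{i,j}\in C([0,1])$ and $g_i\in C(\mathbb R)$.*

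We also need a standard substitution principle (cf. Zhang et al., 2024, Proposition 10).

**Lemma 1.** *Let $\varrho,g\in C(\mathbb R)$, and suppose that $g$ is a uniform limit of members of $\mathcal{NN}_\varrho\{N_0,L_0\}$ on every compact interval. Consider a network of width $N$ and depth $L$, each of whose layers uses $\varrho$ throughout or $g$ throughout. On every compact set, it is a uniform limit of members of $\mathcal{NN}_\varrho\{NN_0,LL_0\}$.*

*Proof.* All preactivations lie in some interval $[-A,A]$. Replace every $g$-neuron by the same approximant of $g$ on $[-A-1,A+1]$. As its error tends to zero, uniform continuity gives uniform convergence in each successive layer. ∎

### 3.1 Proof of Theorem 3

We start with a differencing argument of the kind used for Fréchet's functional equation.

**Lemma 2.** *Suppose that $\sum_{k=1}^Kv_k(i+jk)=0$ for all $(i,j)$ in a set $B\subset\mathbb R^2$. Fix $r\in[K]$, and put $e_k=(-k,1)/(r-k)$ for $k\ne r$. If $B$ contains $(i,j)+s\sum_{k\in A}e_k$ for every $A\subset[K]\setminus\{r\}$, then $\Delta_s^{K-1}v_r(i+jr)=0$.*

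*Proof.* Translation by $se_k$ preserves $i+jk$ and increases $i+jr$ by $s$. Take successive differences along these $K-1$ vectors. Every term with $k\ne r$ disappears. ∎

The next lemma connects the construction with the obstruction.

**Lemma 3.** *Let $K\ge3$ and let $\Lambda\subset\mathbb R^K\setminus\{0\}$ be finite. Suppose that, for every polynomial $P$ of degree at most $m$, some $\lambda\in\Lambda$ satisfies*

$$\sum_{k=1}^K\lambda_k\,\varrho(P(k))=0.\tag{1}$$

*Then $\varrho$ is $(m,K-2)$-rigid.*

*Proof.* Given $\ell$, set $s=K!$ and $M=(\ell+K^2)s$. Let $G$ be given by Gallai's theorem for $F=\{-M,\dots,M\}^2$ and $|\Lambda|$ colors.

Fix $P$ of degree at most $m$, and write $u(n)=\varrho(P(n))$. For $(p,q)\in[G]^2$, the polynomial $k\mapsto P(p+qk)$ also has degree at most $m$. We may therefore color $(p,q)$ by a $\lambda\in\Lambda$ with $\sum_k\lambda_ku(p+qk)=0$.

Let $(p_0,q_0)+tF$ be monochromatic, with color $\lambda$. The functions $v_k(n)=\lambda_ku(p_0+q_0k+tn)$ satisfy

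$$\sum_{k=1}^Kv_k(i+jk)=0\qquad\text{for all }(i,j)\in F.$$

Choose $r$ with $\lambda_r\ne0$. Each $se_k$ is an integer vector whose entries have absolute value at most $Ks$. Lemma 2 therefore applies at $(ns,0)$ for $0\le n\le\ell$, and gives $\Delta_s^{K-1}v_r(ns)=0$.

Hence $u$ agrees with a polynomial of degree at most $K-2$ on the progression $p_0+q_0r+tsn$, $0\le n<\ell$. This progression lies in $[(K+1)G]$, and $G$ does not depend on $P$. ∎

We pair this with a finite form of Kronecker's theorem, proved by the classical averaging method (cf. Bohr and Jessen, 1932).

**Lemma 4.** *Given $K$ and $\varepsilon>0$, there is a finite set $\Lambda\subset\mathbb Z^K\setminus\{0\}$ with the following property. If $a\in\mathbb R^K$ satisfies $\lambda\cdot a\ne0$ for all $\lambda\in\Lambda$, then for every $y\in\mathbb R^K$ there is a $w\in\mathbb R$ with $\operatorname{dist}(wa_k-y_k,2\mathbb Z)<\varepsilon$ for all $k$.*

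*Proof.* Take a continuous function $H$ on $(\mathbb R/2\mathbb Z)^K$ with mean $3$ that vanishes outside the open $\varepsilon$-cube around $0$. Choose a real trigonometric polynomial $Q(z)=\sum_\lambda c_\lambda e^{\mathrm i\pi\lambda\cdot z}$ with $|Q-H|<1$, and let $\Lambda$ be its set of nonzero frequencies.

The average of $Q(wa-y)$ over $w\in[0,W]$ tends to $c_0>2$ as $W\to\infty$. Thus $H(wa-y)>0$ for some $w$. ∎

When $m\ge2$, the network must also generate the polynomial $P$. The failure of type I provides what is needed.

**Lemma 5.** *Suppose that $\varrho$ is $(1,D)$-rigid but not of type I. For every integer $R\ge1$, a network with one hidden layer of at most $D+1$ neurons equals $k^2$ at all integers $|k|\le R$.*

*Proof.* Since $\varrho$ is not of type I, there is an $\ell_0$ such that, for every $K$, some affine $P_K$ makes $\varrho\circ P_K$ non-affine on every $\ell_0$-term progression in $[K]$.

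Apply $(1,D)$-rigidity to these maps with $\ell=\max\{\ell_0,2R+D+1\}$. After reindexing, we obtain

$$\varrho(\alpha+\beta k)=Q(k)\qquad\text{for integers }-R\le k\le R+D,$$

where $Q$ is a polynomial of degree $e$ with $2\le e\le D$.

The span of the translates $Q(\cdot+j)$, $0\le j\le e$, contains $\Delta_1^jQ$, which has degree $e-j$. It therefore contains every polynomial of degree at most $e$. In particular, $k^2=\sum_{j=0}^ec_j\,\varrho(\alpha+\beta(k+j))$ for $|k|\le R$ and suitable $c_j$. ∎

We now prove Theorem 3. We may assume $K\ge3$. Take $\Lambda$ from Lemma 4. Since $\varrho$ is not $m$-rigid, Lemma 3 gives a polynomial $P$ of degree at most $m$ that violates (1) for every $\lambda\in\Lambda$. Lemma 4, with $a_k=\varrho(P(k))$, then gives a $w$ for which the values $w\varrho(P(k))$ satisfy the required inequalities.

If $m=1$, these values are computed by one neuron. If $m\ge2$, then $\varrho$ is $(1,D)$-rigid for some $D$ and is not of type I. By Lemma 5 and the identity $4uv=(u+v)^2-(u-v)^2$, one layer of $2(D+1)$ neurons multiplies two integers from any prescribed bounded range exactly.

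Let layer $n$ compute the powers $k^j$ with $j\le\min\{2^n,m\}$, each as a product of two earlier powers, including $k^0=1$. After $\lceil\log_2m\rceil$ layers of width at most $2m(D+1)$, the value $P(k)$ is available for all $k\in[K]$. One more layer gives $\Psi(k)=w\varrho(P(k))$. This proves Theorem 3. ∎

### 3.2 Proof of Theorem 4

For $|z|\le B$, we have

$$|z|=B\,\sigma(z/B),\qquad z=2B\,\sigma\Big(\frac{z+B}{2B}\Big)-B.$$

A $\sigma$-layer can therefore carry bounded signals and take the maximum or minimum of two of them. All signals below are continuous in $x\in[0,1]$, hence bounded.

For $i=0,1,2$, let $t_i=2Kx+2i/3$. Two $\sigma$-layers compute

$$\psi_i=\frac{t_i-\sigma(t_i)}2,\qquad \gamma_i=\frac{|z_i|-|z_i-1|+1}2,\qquad\text{where }z_i=3-6\sigma\big(t_i-\tfrac12\big).$$

Here $\gamma_i$ is $z_i$ clipped to $[0,1]$.

Next, apply a copy of $\Phi$ to each $\psi_i$. Both $\varrho$ and $\sigma$ are nonconstant, so one neuron of either kind realizes a map that fixes $0$ and $1$. Pass $\gamma_i$ through one such neuron in each layer of $\Phi$, and call the result $\widetilde\gamma_i$. Three more $\sigma$-layers give

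$$\phi(x)=\max_{i=0,1,2}\ \min\{\Phi(\psi_i),\widetilde\gamma_i\}.$$

Suppose that $t_i\in[2k,2k+1]$ for an integer $k$. Then $\psi_i=k\in\{0,\dots,K\}$ and $|x-k/K|\le1/K$, so

$$|\Phi(\psi_i)-f(x)|\le2\varepsilon.\tag{2}$$

If $t_i$ lies in no such interval, then $\sigma(t_i-\frac12)\ge\frac12$, so $\widetilde\gamma_i=0\le f(x)$. In both cases the $i$-th minimum is at most $f(x)+2\varepsilon$.

At least one $t_i$ is within $\frac13$ of $\frac12+2\mathbb Z$. For this $i$, inequality (2) holds and $\widetilde\gamma_i=1\ge f(x)$. Hence $\phi(x)\ge f(x)-2\varepsilon$, which proves Theorem 4. ∎

### 3.3 Proof of Theorem 5

We first turn information on progressions into local information.

**Lemma 6.** *Let $g$ be continuous on an open interval $I$, and let $D\ge1$. Suppose that, for some $K$, every $K$-term progression in $I$ contains a $(D+2)$-term progression on which the difference of $g$ of order $D+1$ vanishes. Then $g$ is a polynomial of degree at most $D$ near almost every point of $I$.*

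*Proof.* Let $\Omega$ be the open set of pairs $(x,h)$ with $h>0$ and $x+kh\in I$ for all $k\in[K]$. The hypothesis gives a finite set $\Lambda\subset\mathbb R^K\setminus\{0\}$ such that, at every point of $\Omega$, one of the continuous functions

$$R_\lambda(x,h)=\sum_{k=1}^K\lambda_k\,g(x+kh),\qquad\lambda\in\Lambda,$$

vanishes. Put $S=S(g)$ and $U=I\setminus S$.

*The open set $U$ is dense.* Let $J\subset I$ be an open interval. The pairs whose progressions lie in $J$ form a nonempty open set, covered by finitely many relatively closed zero sets. Thus some $R_\lambda$ vanishes on a disc in this set.

By Lemma 2, $\Delta_s^{K-1}g=0$ on a subinterval of $J$ for all small $s$. On a slightly smaller interval, the mollifications of $g$ satisfy the same identity. Dividing by $s^{K-1}$ and letting $s\to0$ shows that they are polynomials of degree at most $K-2$. So is their limit $g$.

*The set $S$ is null.* Suppose otherwise, and let $S^*\subset S$ be the nonempty set of its Lebesgue density points in $I$. Then $S^*$ has density one at each of its points. Let $\tau(\lambda)$ be the largest index with $\lambda_k\ne0$. We prove the following claim for $r=0,\dots,K$.

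> There is $(x,h)\in\Omega$ such that the terms $x_k=x+kh$ lie in $U$ for $k\le r$ and in $S^*$ for $k>r$, and $R_\lambda(x,h)\ne0$ whenever $\tau(\lambda)\le r$.

The case $r=K$ contradicts the hypothesis.

For $r=0$, take $x_1\in S^*$. The set of $h\in(0,\delta)$ for which some $x_1+(k-1)h$ misses $S^*$ has measure $o(\delta)$, so a suitable $h$ exists.

Now let $(x,h)$ satisfy the claim for $r-1$. Consider the progressions with terms $y+(k-r)h'$, where $|y-x_r|<\delta$ and $|h'-h|<\delta$. Their $k$-th terms lie within $K\delta$ of $x_k$. For small $\delta$, they have positive step and lie in $I$, and the following statements hold.

- For each $k<r$, the function $g$ is a polynomial on $(x_k-K\delta,x_k+K\delta)$.
- Every $R_\lambda$ with $\tau(\lambda)<r$ remains nonzero.
- For every $y$, the set $H_y$ of steps $h'$ for which all terms with $k>r$ lie in $S^*$ has positive measure.

For the last statement, note that the steps excluded by the $k$-th term have measure at most that of $(x_k-K\delta,x_k+K\delta)\setminus S^*$, which is $o(\delta)$.

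If $\tau(\lambda)=r$, the value of $R_\lambda$ on these progressions is $\lambda_r\big(g(y)-Q_\lambda(y,h')\big)$ for a polynomial $Q_\lambda$. Suppose that the claim fails for $r$. Then

$$\prod_{\tau(\lambda)=r}\big(g(y)-Q_\lambda(y,h')\big)=0\tag{3}$$

for every $y\in U$ with $|y-x_r|<\delta$ and every $h'\in H_y$. The product is a polynomial in $h'$, so (3) also holds at $h'=h$. Since $U$ is dense and $g$ is continuous, it then holds at $h'=h$ for all $|y-x_r|<\delta$.

Thus $g$ is a continuous selection from finitely many polynomials near $x_r$. Distinct polynomials meet at finitely many points, so $S$ is finite near $x_r$. This contradicts $x_r\in S^*$ and proves the claim.

*The local degrees are at most $D$.* A polynomial piece of higher degree contains an interval on which $g^{(D+1)}$ has no zero. By the mean value theorem, no difference of order $D+1$ vanishes there, contrary to the hypothesis. ∎

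We now prove Theorem 5. Passing to a subsequence and adding unused neurons, we may assume that the networks share one architecture and one assignment of activations. Order the neurons layer by layer.

We claim that, for all $n$ and $\ell$, there is a number $K_n(\ell)$, independent of the weights, with the following property. Every $K_n(\ell)$-term progression of inputs contains an $\ell$-term progression on which each of the first $n$ neurons agrees with a polynomial. This polynomial has degree at most $D_i$ for a neuron in layer $i$.

Take $K_0(\ell)=\ell$. Suppose that neuron $n+1$ lies in layer $i$, and let $K'(\ell)$ be supplied by the $(D_{i-1},D_i)$-rigidity of its activation. On a $K'(\ell)$-term progression given by the claim for $n$, its preactivation is a polynomial of degree at most $D_{i-1}$. Hence $K_{n+1}(\ell)=K_n(K'(\ell))$ works.

Apply the claim to all neurons, with $\ell=D_L+2$, and call the resulting length $K$. For a function $g$, let $\Pi_g(x,h)$ be the product of its differences of order $D_L+1$ over all $(D_L+2)$-term subprogressions of $x+h,\dots,x+Kh$. Then $\Pi_\phi\equiv0$ for each of our networks $\phi$.

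For almost every $(x,h)$ whose progression lies in $(0,1)$, the networks converge to $f$ at all $K$ terms. So $\Pi_f$ vanishes almost everywhere, and by continuity everywhere. Lemma 6 now proves Theorem 5. ∎

### 3.4 Proof of Theorems 1 and 2 based on Theorems 3–5 and KST

**Theorem 1.** Clearly $4\Rightarrow1$. Statement 1 implies (T) by rescaling the input, and it implies statement 3 with $f=e^x$.

For $3\Rightarrow2$, suppose that $\varrho$ has type I or II. In type I, take all $D_i=1$. In type II, choose $D_i\ge D_{i-1}$ recursively so that $\varrho$ is $(D_{i-1},D_i)$-rigid. Theorem 5 then shows that $S(f)$ is null, a contradiction.

For $2\Rightarrow4$, let $f:[0,1]\to[0,1]$ be continuous. Apply Theorem 3 to $y_{k+1}=f(k/K)$, $k=0,\dots,K$. Since $\sigma$ is $1$-Lipschitz, $2$-periodic and the identity on $[0,1]$, the network $\Phi(k)=\sigma(\Psi(k+1))$ approximates these values. For large $K$, Theorem 4 gives approximations to $f$ by mixed networks of fixed width and depth

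$$\lceil\log_2m\rceil+7,\tag{4}$$

with a fixed sequence of layer kinds. Affine rescaling extends this to all continuous functions on compact intervals.

In dimension $d$, rescale the cube to $[0,1]^d$ and apply KST. Approximate the $h_{i,j}$ in parallel. Then approximate the $g_i$ in parallel, on a compact neighborhood of the ranges of the inner sums. By uniform continuity, this gives arbitrarily accurate mixed networks of width $\mathcal O(d^2)$ and depth $\mathcal O(1)$. Lemma 1 and (T) convert them into $\varrho$-activated networks. ∎

**Theorem 2.** Type III is covered by Theorem 1. In types I and II, let a smooth $f$ be attainable with width $N$ and depth $L$, and choose the $D_i$ as above. Apply Theorem 5 on every line segment in the cube. All directional derivatives of $f$ of order $D_L+1$ vanish, so $f$ is a polynomial of degree at most $D_L$. In type I, we have $D_L=1$.

Conversely, affine functions are networks without hidden layers. In type II, Lemma 5 computes $(2k-K)^2/K^2$ for $k=0,\dots,K$ with a fixed number of neurons. By Theorem 4 and Lemma 1, the function $(2x-1)^2$ is attainable on $[0,1]$. Rescaling shows that $x^2$ is attainable on every compact interval, with one fixed size. Every polynomial is a network with activation $x^2$, so Lemma 1 completes the proof. ∎

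## 4. Local Criteria and Their Sharpness

This section turns the characterization into tests that can be read from the graph of an activation. Call $E\subset\mathbb R$ *porous* if, for some $c\in(0,1]$, every interval of finite length $R>0$ contains an open interval of length $cR$ disjoint from $E$. For the relation between porosity, dimension and approximate progressions, see Fraser and Yu (2018).

### 4.1 Two Local Tests

**Theorem 6.** *Let $\varrho\in C(\mathbb R)$.*

*(a) Suppose that (T) holds. If $S(\varrho)$ has positive measure, or if $\varrho$ is $C^\infty$ and non-polynomial on some interval, then $\varrho$ is super-expressive.*

*(b) Suppose that $\varrho=\sigma$ on $[0,\infty)$. Let $E\subset(-\infty,0]$ be closed and porous, and let $D\ge1$. If $\varrho$ is a polynomial of degree at most $D$ on each component of $(-\infty,0)\setminus E$, then $\varrho$ is $(m,mD)$-rigid for every $m$. In particular, it is not super-expressive.*

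Part (b) uses two lemmas.

**Lemma 7.** *Both $\sigma$ and $\lfloor\cdot\rfloor$ are $(m,m)$-rigid for every $m$.*

*Proof.* Let $P$ have degree at most $m$, and write $\{\cdot\}$ for the fractional part. Color $k$ by the parity of $\lfloor P(k)\rfloor$ and the value of $\lfloor2^m\{P(k)\}\rfloor$. Van der Waerden's theorem gives a monochromatic $\ell$-term progression.

On it, the fractional parts differ by less than $2^{-m}$, so their differences of order $m+1$ have absolute value less than $1$. These differences are integers, because those of $P$ vanish. Hence they are zero, and both $\{P\}$ and $\lfloor P\rfloor$ are polynomials of degree at most $m$ on the progression. Finally, $\sigma(P)$ equals $\{P\}$ or $1-\{P\}$ according to the fixed parity. ∎

**Lemma 8.** *Let $E$ be closed and porous. Given $m$ and $\ell$, there is a $K$ such that every nonconstant polynomial of degree at most $m$ maps some $\ell$ consecutive elements of $[K]$ into one component of $\mathbb R\setminus E$.*

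*Proof.* Let $R$ be the length of $P([1,K])$. Markov's inequality for polynomials gives $|P'|\le m^2R/(K-1)$ on $[1,K]$. The range contains an open interval of length $cR$ that misses $E$. Write its center as $P(t_0)$ with $t_0\in[1,K]$.

Every $t\in[1,K]$ with $|t-t_0|<c(K-1)/(2m^2)$ is mapped into this interval. For large $K$, these points include $\ell$ consecutive integers. ∎

*Proof of Theorem 6.* (a) If $\varrho$ were $(1,D)$-rigid, Lemma 6 would make it a polynomial of degree at most $D$ near almost every point. Then $S(\varrho)$ would be null, and $\varrho^{(D+1)}$ would vanish on every interval of smoothness. So $\varrho$ is not $1$-rigid, and Theorem 1 applies.

(b) Constant $P$ is trivial. Otherwise, apply Lemma 8 to the porous set $E\cup\{0\}$. If the resulting component is $(0,\infty)$, use Lemma 7. On any other component, $\varrho\circ P$ has degree at most $mD$. ∎

We can now check the examples. We have $\varrho_1(-k)=(1+k)^{-1}-1$, and no finite difference of this sequence vanishes on any progression. So $\varrho_1$ is not $1$-rigid.

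The nodes of $\varrho_2$ near $x<0$ are spaced at least $2^{-p}|x|$ apart, so they form a porous set. The Cantor set is also porous. Theorem 6(b) with $D=1$ therefore covers $\varrho_2$ and $\varrho_4$. With $D=2$ it covers $\varrho_3$, whose quadratic piece excludes type I. A nowhere differentiable piece falls under Theorem 6(a).

### 4.2 Sharpness

Let $\mathcal H^\theta$ be the Hausdorff measure associated with a dimension function $\theta$. Thus $\theta$ is increasing and right-continuous, vanishes at $0$, and is positive elsewhere.

**Theorem 7.** *In each of the following cases, there is a continuous $\varrho$, equal to $\sigma$ on $[0,\infty)$, with the stated properties.*

*(a) Given a dimension function with $\theta(t)/t\to\infty$ as $t\to0^+$, the function $\varrho$ is $1$-Lipschitz, has type I, and satisfies $\mathcal H^\theta(S(\varrho))>0$.*

*(b) Given a closed non-porous set $E\subset(-\infty,0]$, the function $\varrho$ is affine on each component of $(-\infty,0)\setminus E$ and is super-expressive.*

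*(c) Given $m\ge2$, the function $\varrho$ is super-expressive, and the least depth $L$ at which networks of some fixed width are dense in $C([0,1])$ satisfies*

$$1+\log_2m\le L\le\lceil\log_2m\rceil+7.$$

Part (a) shows that positive Lebesgue measure cannot be relaxed in Theorem 6(a), even to Hausdorff dimension one. Part (b) shows that Theorem 6(b) holds for no closed set other than a porous one.

*Proof of (a).* Yavicoli (2021, Theorem A), extending Keleti (2008), proved that there is a compact set $E\subset\mathbb R$ with $\mathcal H^\theta(E)>0$ and no three-term progression. Translate it so that $E\subset(-\infty,-1]$. Choose $e_n\in E$ so that every point of $E$ is the limit of a subsequence.

Start with $\delta_1=\frac12$. Given $\delta_n$, choose a nondegenerate closed interval $I_n\subset(e_n-\delta_n,e_n+\delta_n)$ disjoint from $E$, and put $\eta_n=\operatorname{dist}(I_n,E)$. By compactness, there is a $\delta_{n+1}\in(0,\eta_n/2]$ such that the $\delta_{n+1}$-neighborhood of $E$ contains no three-term progression with step at least $\eta_n/2$. All later intervals lie in this neighborhood, so they are at distance at least $\eta_n/2$ from $I_n$.

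No six-term progression has its terms in six different intervals. Indeed, let $n$ be the least index that occurs. The step is at least $\eta_n/2$, and three consecutive terms lie on one side of the term in $I_n$. These three terms contradict the choice of $\delta_{n+1}$.

For $x\le0$, set $\varrho(x)=\operatorname{dist}\big(x,\mathbb R\setminus\bigcup_nI_n\big)$. This is a $1$-Lipschitz function with one tent over each $I_n$. The peaks accumulate at every point of $E$, so $E\subset S(\varrho)$.

Given $\ell$ and a nonconstant affine $P$, color $k$ according to whether $P(k)$ lies in $[0,\infty)$, in $\bigcup_nI_n$, or elsewhere. Take a long monochromatic progression. For the first color, use Lemma 7. For the third, $\varrho\circ P=0$.

For the second color, consider the terms numbered $0,2\ell,\dots,10\ell$. Two of them are mapped into the same $I_n$. Then so are $2\ell+1$ consecutive terms, and $\ell$ consecutive terms are mapped into one half of $I_n$, where $\varrho$ is affine. Thus $\varrho$ has type I. ∎

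*Proof of (b).* Let $X$ be the Banach space of bounded continuous functions on $(-\infty,0]$ that vanish at $0$ and are affine on each component of $(-\infty,0)\setminus E$.

For each $K$, non-porosity gives an interval whose $4K$ equal parts all meet $E$ in their interiors. Group the parts into $K$ consecutive blocks of four, with centers $x_1,\dots,x_K$. The $k$-th block contains points $e_1<e_2<x_k<e_3<e_4$ with all $e_i\in E$. The trapezoid of height $1$ with these corners belongs to $X$. It equals $1$ at $x_k$ and $0$ at the other centers.

Consequently, $g\mapsto\sum_k\lambda_kg(x_k)$ is a nonzero bounded functional on $X$ for every $\lambda\in\mathbb Z^K\setminus\{0\}$. By Baire's theorem, some $g\in X$ avoids all these kernels, for all $K$. Take $g$ as the left branch of $\varrho$. A vanishing finite difference is an integer relation, so $\varrho$ is not $1$-rigid. Theorem 1 applies. ∎

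*Proof of (c).* For $n\ge1$ and $k\in[n]$, put

$$c_{n,k}=-2^n-\beta_n\big(\sqrt2\,k+k^m\big),$$

where $\beta_n>0$ is so small that these points lie in $(-2^{n+1},-2^n)$. Choose $r_n>0$ so that the intervals $[c_{n,k}-r_n,c_{n,k}+r_n]$ are disjoint and lie in $(-2^{n+1},-2^n)$. Require also that $2^mr_n$ be smaller than every nonzero number of the form

$$\Big|\sum_{i=0}^m(-1)^i\binom mi c_{n,k_i}\Big|,\qquad k_0,\dots,k_m\in[n].$$

On these intervals, set $\varrho(x)=e^{-k}\big(r_n-|x-c_{n,k}|\big)$. Set $\varrho(x)=x(x+1)$ on $[-1,0]$, and $\varrho=0$ elsewhere on the negative axis.

The quadratic piece excludes type I. Moreover, $c_{n,k}$ is a polynomial of degree $m$ in $k$, and $\varrho(c_{n,k})=r_ne^{-k}$ has no vanishing finite difference. So $\varrho$ is not $m$-rigid, and it has type III.

We show that $\varrho$ is $(j,2j)$-rigid for every $j<m$. Let $P$ be nonconstant of degree at most $j$. Apply Lemma 8 to the porous set $\{0,-1,-2,-4,\dots\}$. The component $(0,\infty)$ is handled by Lemma 7, and $(-1,0)$ gives degree at most $2j$.

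For a component $(-2^{n+1},-2^n)$, color $k$ according to whether $P(k)$ lies outside the tents, in the left half of a tent, or in a right half. Take a monochromatic progression with more than $m^2$ terms, and with at least the required length. For the first color, $\varrho\circ P=0$.

For the other colors, the $i$-th value of $P$ is within $r_n$ of some $c_{n,k_i}$. The differences of $P$ of order $m$ vanish. By the choice of $r_n$, so do those of $i\mapsto c_{n,k_i}$. Since $\sqrt2$ is irrational, the same holds for both $i\mapsto k_i$ and $i\mapsto k_i^m$.

These two sequences therefore agree with polynomials $A$ and $B$ of degree less than $m$. The polynomial $A^m-B$ has more zeros than its degree allows, so $A^m=B$ and $A$ is constant. All the values of $P$ thus lie in one half of one tent, and $\varrho\circ P$ has degree at most $j$.

Hence $m$ is the integer appearing in Theorem 3. The upper bound on $L$ follows from (4) and Lemma 1, since $L_0=1$. If $2^{L-1}<m$, then Theorem 5 applies with $D_i=2^i$ and excludes $e^x$. This proves the lower bound. ∎

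These examples also show that polynomial progressions of every degree are needed in the definition of the types. If the quadratic piece is replaced by zero when $m=2$, the same proof gives a function of type I that is not $2$-rigid. Thus type I must be excluded separately.

### 4.3 The Floor Function

Following Yarotsky (2021), we allow skip connections in this subsection, and each neuron may use either activation of a pair.

**Theorem 8.** *For an arbitrary function $\varrho:\mathbb R\to\mathbb R$, the pair $\{\varrho,\lfloor\cdot\rfloor\}$ is super-expressive if and only if $\varrho$ has type III.*

*Proof.* In types I and II, Lemma 7 and Theorem 5 show that no fixed architecture approximates $e^x$.

In type III, rescale the target $f\in C([0,1]^d)$ to take values in $[\frac12,1]$. The index

$$k(x)=1+\sum_{i=1}^d(M+1)^{i-1}\lfloor Mx_i\rfloor$$

identifies the cell of $x$ in a grid of mesh $1/M$. Apply Theorem 3, with $\varepsilon<\frac12$, to the values of $f$ at the lower corners of the cells. Then $\Psi(k(x))-2\lfloor\Psi(k(x))/2\rfloor$ is within $\varepsilon$ of the corner value. Letting $M\to\infty$ and $\varepsilon\to0$ proves the claim. ∎

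## 5. Conclusion and Discussion

For continuous activations, the analytic piece in the theorem of Wang et al. (2025) can be replaced by a necessary and sufficient condition on arithmetic progressions. Width $\mathcal O(d^2)$ and depth $\mathcal O(1)$ remain sufficient, although the depth constant cannot be made independent of the activation. When the triangle wave is available and the condition fails, fixed-size networks approximate no smooth function other than a polynomial.

Two limitations remain. First, (T) is a condition on networks. It is automatic for activations that equal $\sigma$ on $[0,\infty)$, but we do not describe it in terms of $\varrho$ alone in general. Second, the arguments give no useful bounds on the weights, or on the error of a network with a rigid activation. Quantitative forms of Lemma 3 would be a natural starting point for such bounds.
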